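# The Price of Long Subperiods: Sharp Limits for Periodic-Affine Policies in Newsvendor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The periodic-affine policies of Bandi, Han, and Nohadani restore a base-stock position every $L$ periods and order affinely in past demand in between. We determine what these stretches of affine ordering can cost. We consider stationary networks with zero lead times and a separate uncertainty set in each period, and we measure worst-case holding, backlog, and routing cost.

Over $L$ periods, constant orders cost at most $(L+1)/2$ times the base-stock benchmark. We show that affine feedback cannot improve this factor on any connected network other than a star, even if stock is allocated with knowledge of future demand. On stars the factor is at most one. For any fixed uncertainty polytope, $(L+1)/2$ is also the exact worst case over networks for every linear class of ordering rules with fewer basis functions than the polytope has vertices. On a four-node network, we determine up to absolute constants how cost depends on subperiod length and polynomial degree. For independent demands, the affine factor is at most two on boxes, but can be linear in $L$ once a budget of uncertainty is imposed.

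## 1. Introduction

A retailer that can serve a market from several stocking points gains protection against uncertain demand. This flexibility complicates replenishment. The amount drawn from a stocking point is the outcome of an allocation decision, and it is usually a nonlinear function of demand. Tractable methods for robust inventory control, however, typically make orders affine in demand.

Bandi, Han, and Nohadani (2019), henceforth BHN, proposed *periodic-affine* policies for such networks and applied them to a pharmacy retailer. The horizon is cut into subperiods. Orders are affine within a subperiod, the allocation is fully optimized, and a base-stock adjustment joins consecutive subperiods. Their optimality theorems compare these policies with a dynamic program whose orders are also affine within subperiods. This leaves open how much that restriction costs, and whether longer subperiods or richer ordering rules remove the loss.

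In this work, we answer both questions in the worst case, for stationary networks with no uncertainty budget across periods. Let $\rho_L$ be the optimal worst-case cost per period of an affine subperiod of length $L$, divided by that of a subperiod of length one. Length one corresponds to a base-stock policy. Constant orders give $\rho_L\le (L+1)/2$, and our results describe when feedback can improve on this.

Our contributions are:

- *Networks:* On a star, $\rho_L\le1$. On every other connected network, the supremum of $\rho_L$ over costs and two-factor budget sets is exactly $(L+1)/2$ (Theorem 2).
- *Rates:* On a four-node network with optimal cost $\varepsilon$ per period, the best periodic policy of polynomial degree $q$ costs $\Theta(\max\{\varepsilon,\min\{\varepsilon L,q^{-2}\}\})$ per period (Theorem 1).
- *Ordering rules:* Fix an uncertainty polytope and a linear class of rules with fewer basis functions than it has vertices, counted as in Definition 4. The worst case over networks is again exactly $(L+1)/2$. With one suitable basis function per vertex, it is at most one (Theorem 3).
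- *Budgets:* For independent demands in a box, $\rho_L\le2$ on every network. For $l$ independent demands and any budget strictly between $1$ and $l$, there is a network on which the worst case over cost rates is linear in $L$ (Theorem 4).

### 1.1. Literature review

Newsvendor networks were introduced by Van Mieghem and Rudi (2002), who studied when a repeated single-period solution is dynamically optimal under stochastic demand. Affine policies for adjustable robust optimization are due to Ben-Tal et al. (2004). Bertsimas et al. (2010) proved them optimal for one-dimensional systems with interval uncertainty, and Iancu et al. (2013) gave further optimality conditions based on supermodularity. BHN showed that periodic-affine and affine policies have the same value at a single station when leftovers are small. Polynomial rules (Bertsimas et al. 2011) and lifted rules (Georghiou et al. 2015) are standard ways to enlarge the affine class.

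The closest lower bounds concern two-stage problems. Bertsimas and Goyal (2012) showed that affine recourse is exact on simplices, and that its worst-case gap for covering problems is roughly the square root of the dimension. We use their interpolation argument in two upper bounds. El Housni and Goyal (2021) exhibited an unbounded gap for network recourse under a budget set. Leclère (2026) proved that affine recourse is exact for all affine right-hand sides if and only if the uncertainty set is a simplex or the cone over the dual feasible set is simplicial. Our two dichotomies resemble his in form.

These lower bounds require the recourse decision itself to be affine. Here the allocation is unrestricted, so a single period has no gap. The loss comes from replenishment alone, and a lower bound must exclude rules that use a long demand history to correct their earlier errors. To our knowledge, the sharp dependence on $L$ and the bounds for richer rule classes in this model are new.

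**Notation.** Vectors and matrices are bold, and $a^+=\max\{a,0\}$. Proofs of all numbered results appear in the Appendix.

## 2. Model

A network is a bipartite graph of sources and sinks. A sink with only one link is *private* to its source. The matrices $\mathbf R_S$ and $\mathbf R_D$ sum link flows by source and by sink. In period $t$, orders $\mathbf s_t\ge\mathbf 0$ arrive, demand $\mathbf d_t$ is observed, and an allocation $\mathbf x_t\ge \mathbf 0$ is shipped. Stocks and backlogs start at zero and obey

$$
\mathbf u^s_t=\mathbf u^s_{t-1}+\mathbf s_t-\mathbf R_S\mathbf x_t\ge\mathbf 0,\qquad
\mathbf u^d_t=\mathbf u^d_{t-1}+\mathbf d_t-\mathbf R_D\mathbf x_t\ge\mathbf 0 .
$$

### 2.1. Costs and demand uncertainty

The cost of period $t$ is

$$
C_t=\mathbf h^\top\mathbf u^s_t+\mathbf p^\top\mathbf u^d_t+\mathbf c^\top\mathbf x_t,\qquad \mathbf h,\mathbf p,\mathbf c\ge\mathbf 0 .
$$

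Each sink has a *basic* link of cost zero, and the matrix $\mathbf R_B$ routes a demand vector along these links.

To relate this to profit, let $g_k$ be the largest margin (revenue minus purchase cost) among the links into sink $k$. Let the cost of each such link be the amount by which its margin falls short of $g_k$. The objective of BHN for every subperiod except the last is then $\sum_t(\mathbf g^\top\mathbf d_t-C_t)$. All our ratios concern the cost $\sum_tC_t$. The two optimization problems are equivalent when $\mathbf g^\top\mathbf d_t$ is constant, as in Remark 2 below.

Demand is $\mathbf d_t=\mathbf d(\mathbf z_t)=\boldsymbol\mu+\mathbf A\mathbf z_t\ge\mathbf 0$. The factors $\mathbf z_t$ range over a polytope $\mathcal Z$, separately in each period, and are observed with demand. When $\mathbf A$ has full column rank, they are affine functions of demand. After scaling, the single-period factor sets of BHN are

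$$
\mathcal Z(l,\Gamma)=\{\mathbf z\in\mathbb R^l:\ \|\mathbf z\|_\infty\le1,\ \|\mathbf z\|_1\le\Gamma\}.
$$

### 2.2. Ordering rules

**Definition 1 (Rule class).** A rule class $\Pi$ of length $L$ consists of linear spaces $\Pi_1,\dots,\Pi_L$, where $\Pi_t$ is a space of real functions of $(\mathbf z_1,\dots,\mathbf z_{t-1})$ that contains the constants. A rule in $\Pi$ chooses each component of $\mathbf s_t$ as a nonnegative function in $\Pi_t$.

**Definition 2 (Price of a subperiod).** Let

$$
F_L(\Pi)=\inf_{\text{rules in }\Pi}\ \sup_{\mathbf z_1,\dots,\mathbf z_L\in\mathcal Z}\ \min_{\mathbf x_1,\dots,\mathbf x_L}\ \sum_{t=1}^LC_t .
$$

The single-period value $F_1$ does not depend on $\Pi$. When $F_1>0$, set $\rho_L(\Pi)=F_L(\Pi)/(LF_1)$. For the affine class we write $F_L$ and $\rho_L$.

As in BHN, the inner minimum sees the whole demand path of the subperiod. This makes our lower bounds stronger. Our upper bounds use only non-anticipative allocations.

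Call a rule and its allocation *repeatable* if $\mathbf u^s_L\le\mathbf s_1$ on every path. The next subperiod can then open with the order $\mathbf s_1-\mathbf u^s_L+\mathbf R_S\mathbf R_B\mathbf u^d_L$, clear the backlog along basic links, and proceed as if from the empty state. This is the periodic-affine construction. Assumption 1 of BHN asks that the repeatability constraint not restrict the optimal rule, in which case the subperiod cost is $F_L$.

For $L=1$, every rule is repeatable. The result is a base-stock policy with cost at most $F_1$ per period.

## 3. Two General Bounds

Let $\mathbf y$ be a single-period order and $\mathbf x(\mathbf z)$ a feasible allocation for each $\mathbf z\in\mathcal Z$. There are two direct ways to use this solution for $L$ periods. The first uses no feedback.

**Proposition 1.** *For every instance and every rule class, $F_L(\Pi)\le\frac{L(L+1)}2F_1$. Constant orders achieve this bound.*

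The second replaces what was shipped and orders what is owed:

$$
\boldsymbol\psi(\mathbf z)=\mathbf R_S\mathbf x(\mathbf z)+\mathbf R_S\mathbf R_B\big(\mathbf d(\mathbf z)-\mathbf R_D\mathbf x(\mathbf z)\big).
$$

**Proposition 2.** *If $(\mathbf y,\mathbf x(\cdot))$ has worst-case cost $K$, then the rule $\mathbf s_1=\mathbf y$, $\mathbf s_t=\boldsymbol\psi(\mathbf z_{t-1})$ is repeatable and costs at most $LK$.*

Thus $\rho_L\le1$ whenever some optimal single-period solution has an affine $\boldsymbol\psi$. In other cases, one might expect a good affine approximation of $\boldsymbol\psi$ to recover part of the gap between the two propositions. The next two sections show that it may recover none of it.

**Remark 1.** Our lower bounds do not come from a failure of BHN's Assumption 1. In each example, $F_1\le1$ and all positive holding and penalty rates are at least one. Every source with positive holding cost has a private sink with positive penalty, whose demand can be made at least $2L^2$ by increasing a parameter $\mu$. A rule of cost at most $L^2$ then has a first order of at least $L^2$ at such a source, and a final stock of at most $L^2$. Sources with zero holding cost can order everything in the first period. Since $F_L\le L^2$ by Proposition 1, repeatability can be imposed at no cost.

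## 4. The Role of the Network

We begin with the smallest connected network that is not a star.

### 4.1. A four-node network

Source $a$ serves sinks 1 and 2, and source $b$ serves sink 2. All link costs are zero, $h_a=p_1=p_2=1$, and $h_b=0$. For $0<\varepsilon\le1/4$ and $\mu\ge1$, let

$$
d_1=\mu+z_1,\qquad d_2=2-2\varepsilon-z_1-z_2,\qquad \mathbf z\in\mathcal Z(2,2-2\varepsilon). \tag{1}
$$

Put $Y=\mu+1-\varepsilon$. At the points

$$
\mathbf z^+=(1,1-2\varepsilon),\qquad \mathbf z^0=(1-\varepsilon,1-\varepsilon),\qquad \mathbf z^-=(1-2\varepsilon,1),
$$

the demands are $(Y+\varepsilon,0)$, $(Y,0)$, and $(Y-\varepsilon,0)$, respectively.

These points place conflicting requirements on source $a$. If $\mathbf z^+$ or $\mathbf z^-$ persists, its orders must follow demand or an imbalance accumulates. This calls for a slope of order one. Yet $\mathbf z^0$ may occur after any history, so its orders must stay close to $Y$ across the entire set. This calls for a small slope.

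We quantify the conflict over a full horizon.

**Definition 3 (Periodic policy of degree $q$).** Let $T$ be a multiple of $L$. Within each subperiod of length $L$, orders are polynomials of total degree at most $q$ in that subperiod's earlier factors. Their coefficients may depend arbitrarily on demand in earlier subperiods. Allocations may depend on all demand up to the end of the current subperiod. The infimum of the worst-case total cost over these policies is $\Phi_T(L,q)$.

For $q=1$, this class contains every policy feasible in the dynamic program of BHN with subperiods of length $L$. Taking also $L=T$ gives the affine policies over the full horizon.

**Theorem 1.** *For instance (1), all integers $L,q\ge1$, and every multiple $T$ of $L$:*

*(i) The least worst-case cost among all policies with non-anticipative orders is $\varepsilon T$. A base-stock policy attains it.*

*(ii) Periodic policies of degree one satisfy*

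$$
\frac{\Phi_T(L,1)}{\varepsilon T}\ \ge\ \frac{L+1}{2(1+32\varepsilon T)} .
$$

*(iii) With $\Lambda=\max\{\varepsilon,\min\{\varepsilon L,q^{-2}\}\}$,*

$$
\frac{\Lambda}{192}\ \le\ \frac{\Phi_T(L,q)}{T}\ \le\ 6\Lambda .
$$

Part (ii) gives the sharp constant as $\varepsilon\to0$. Part (iii) holds uniformly in the horizon. For affine rules, the loss factor grows linearly in $L$ until it reaches order $1/\varepsilon$. Once $L\ge1/\varepsilon$, a degree of order $\varepsilon^{-1/2}$ is necessary and sufficient to come within a constant factor of the optimum.

**Remark 2 (Equal rates and profit).** Free storage at $b$ is not essential. Add a sink 3, private to $b$, with demand $\mu+z_2$, and set every holding and penalty rate to one. We show in Appendix C that $\rho_L\ge (L+1)/(2+128\varepsilon L)$. Total demand is now constant. Hence, for any margin common to all links, the additional cost is exactly the loss in BHN's subperiod profit.

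**Remark 3 (A budget across periods).** In instance (1), also impose $\sum_{t\le L}\|\mathbf z_t\|_1\le2B$ for an integer $1\le B\le L$. The base-stock policy costs at most $\varepsilon\|\mathbf z_t\|_1$ in period $t$ (see (2) in the Appendix), and so at most $2\varepsilon B$ in total. Every $B$-period path, padded with zeros, remains admissible. Affine rules therefore cost at least $F_B$, and they lose a factor of at least $(B+1)/4-o(1)$ as $\varepsilon\to0$.

### 4.2. All connected networks

A connected network is a *star* if it has a single source or a single sink.

**Theorem 2.** *Fix a connected network and $L\ge1$.*

*(i) If the network is a star, then $\rho_L\le1$ for every instance on it.*

*(ii) Otherwise, the supremum of $\rho_L$ over instances on it is exactly $(L+1)/2$. This remains true if the factor set must have the form $\mathcal Z(2,\Gamma)$ and $\mathbf A$ must have full column rank.*

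In particular, adding links does not improve the guarantee when link costs are unrestricted. The next section fixes the uncertainty set and lets the network vary.

## 5. Extensions to Other Rules and Uncertainty Sets

Instance (1) uses a budget that is almost redundant, together with negatively correlated demand. We remove these two features in turn.

### 5.1. Fixed sets and richer rules

The relevant size of a rule class is the number of independent responses it has to a repeated extreme demand.

**Definition 4 (Rank).** Let $\mathcal V$ be the vertex set of $\mathcal Z$. The rank of $\Pi$ is the dimension of the space of functions on $\mathcal V$ spanned by

$$
\mathbf w\mapsto f(\mathbf w,\dots,\mathbf w),\qquad f\in\Pi_t,\quad 1\le t\le L .
$$

For example, suppose orders are linear combinations of $r$ basis functions, one of them constant, each applied to the factors of single past periods. Then the rank is at most $r$, regardless of memory. No continuity is required.

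**Theorem 3.** *Fix a polytope $\mathcal Z$ and $L\ge1$.*

*(i) If $\Pi$ has rank $r<|\mathcal V|$, there are a tree network with at most $6r+1$ nodes and an affine demand map on $\mathcal Z$ for which the supremum of $\rho_L(\Pi)$ over cost rates is exactly $(L+1)/2$.*

*(ii) There is a class $\Pi$ of rank at most $|\mathcal V|$, depending only on $\mathcal Z$ and $L$, such that $\rho_L(\Pi)\le1$ for every instance with factor set $\mathcal Z$. If $\mathcal Z$ is a simplex, the affine class has this property.*

Affine rules have rank at most $\dim\mathcal Z+1$. Their worst case is therefore exactly $(L+1)/2$ on every polytope that is not a simplex. This includes every $\mathcal Z(l,\Gamma)$ with $l\ge2$ and $\Gamma>0$.

On the cube $[-1,1]^l$ with $l\ge2$, the same holds for polynomials of degree less than $l$. It also holds for all sums of functions of single factors, such as separable piecewise linear rules with any number of breakpoints. A class chosen from the cube alone needs rank $2^l$ to improve at all on the guarantee of constant orders.

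### 5.2. Independent demands

We now consider demands that are coupled only through the budget.

**Theorem 4.** *(i) If the demand set $\mathbf d(\mathcal Z)$ has a componentwise least and a componentwise greatest element, then $\rho_L\le2$ for every network, all costs, and all $L$. This covers $\mathcal Z(l,\Gamma)$ with $\Gamma\ge l$ and $\mathbf A\ge\mathbf 0$. The bound is achieved with affine allocations as well as affine orders.*

*(ii) Let $l\ge2$ and $1<\Gamma<l$. There are a constant $\gamma>0$ and a network in which $l$ sinks have demands $\mu+z_i$ with $\mathbf z\in\mathcal Z(l,\Gamma)$, and all other demands are deterministic, such that for every $L$,*

$$
\sup_{\mathbf h,\mathbf p}\ \rho_L\ \ge\ \gamma\,\frac{L+1}{2}.
$$

*If $3/2\le\Gamma\le l-1/2$, one may take $\gamma=1/6$.*

We do not claim that the constants $2$ and $\gamma$ are best possible. The two growth rates, bounded and linear, cannot be improved.

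## 6. Discussion: Insights and Implications

**Choice of subperiod length.** One might expect longer subperiods to trade computation for quality. In a network, they can worsen both, because the base-stock adjustment is the only point at which orders respond to the allocation. Theorem 1 also shows that the dynamic program used as a benchmark by BHN can itself be far from the unrestricted optimum.

**Choice of feedback.** By Theorem 3, adding basis functions chosen without regard to the network does not improve the guarantee until they span all functions on the vertices. By Proposition 2, one function per source is enough, namely the components of $\boldsymbol\psi$. These are obtained from shipments and backlogs, which the retailer already records.

**Effect of budgets.** A budget shrinks the uncertainty set, so it cannot raise $F_L$ or $F_1$. Theorem 4 shows that base-stock policies can benefit far more from it than affine rules do, even when it removes very little of the box.

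**Scope.** The sharp constants are approached as $\varepsilon\to0$ or as some cost rates grow large, and they need not describe typical data. Base-stock policies need not be optimal in networks with backlogging. Our lower bounds therefore also hold relative to the fully adaptive optimum, whereas the general upper bounds are relative to $LF_1$ only.

## 7. Conclusions

For stationary newsvendor networks with period-by-period uncertainty, the worst-case price of an affine subperiod of length $L$ is exactly $(L+1)/2$, the same as for constant orders. Stars are the only connected networks, and simplices the only factor polytopes, that guarantee a smaller price for $L\ge2$ without further restrictions on the instance. The sharp constants for independent demands remain open.

## Appendix

For a fixed order $\mathbf y$, the single-period constraints and cost are affine in $(\mathbf x,\mathbf z)$. Allocations at the vertices of $\mathcal Z$ therefore extend to all of $\mathcal Z$ by convex combination, without increasing the worst-case cost. In particular, $F_1$ is the value of a finite linear program and is attained. In lower bounds, we may assume that the policy under study has finite worst-case cost.

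### A. Proof of Proposition 1

Take an optimal $(\mathbf y,\mathbf x(\cdot))$, and set $\mathbf s_t=\mathbf y$ and $\mathbf x_t=\mathbf x(\mathbf z_t)$. Then

$$
\mathbf u^s_t=\sum_{\tau\le t}\big(\mathbf y-\mathbf R_S\mathbf x(\mathbf z_\tau)\big),\qquad
\mathbf u^d_t=\sum_{\tau\le t}\big(\mathbf d(\mathbf z_\tau)-\mathbf R_D\mathbf x(\mathbf z_\tau)\big).
$$

All summands are nonnegative, so the allocation is feasible. Moreover, $C_t$ is at most the sum of the single-period costs at $\mathbf z_1,\dots,\mathbf z_t$, so $C_t\le tF_1$. Summing over $t$ gives the claim. ∎

### B. Proof of Proposition 2

Use $\mathbf x_t=\mathbf R_B\mathbf u^d_{t-1}+\mathbf x(\mathbf z_t)$. Since $\mathbf R_D\mathbf R_B=\mathbf I$, induction gives

$$
\mathbf u^s_t=\mathbf y-\mathbf R_S\mathbf x(\mathbf z_t)\le\mathbf y,\qquad \mathbf u^d_t=\mathbf d(\mathbf z_t)-\mathbf R_D\mathbf x(\mathbf z_t).
$$

Basic links cost nothing, so $C_t\le K$. ∎

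### C. Proof of Theorem 1

Write $s_t$ for the order at $a$, and $X_t$ for the stock at $a$ minus the backlog at sink 1. Then $C_t\ge|X_t|+u^d_{t,2}$ and

$$
X_t=X_{t-1}+s_t-d_{t,1}-x_{t,(a,2)}.
$$

**Part (i).** In one period, stock $Y$ at $a$ and $4$ at $b$. Let $a$ serve sink 1 first and then sink 2, and let $b$ serve the remaining demand at sink 2. The cost is

$$
(d_1-Y)^++(Y-d_1-d_2)^+=(z_1-1+\varepsilon)^++(z_2-1+\varepsilon)^+ . \tag{2}
$$

The $i$th term on the right is at most $\varepsilon|z_i|$. At most one term is positive, since $z_1+z_2\le2-2\varepsilon$. By Proposition 2, base stock costs at most $\varepsilon T$.

Conversely, suppose only $\mathbf z^+$ and $\mathbf z^-$ occur. Then nothing is ever shipped to sink 2. After seeing $s_t$, the adversary can choose $d_{t,1}=Y\pm\varepsilon$ so that $|X_t|\ge\varepsilon$.

**A bound on the feedback.** Fix a periodic policy of degree $q$, a subperiod, and the history before it. The initial state is arbitrary. Number the periods of this subperiod $1,\dots,L$, and let $F$ be the supremum of its cost over demand paths.

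Suppose $1\le t'<t\le L$ and sink 2 has no demand in periods $t'+1,\dots,t$. Shipments to sink 2 in those periods total at most $u^d_{t',2}$. Hence

$$
\Big|\sum_{\tau=t'+1}^{t}(s_\tau-d_{\tau,1})\Big|\le|X_t|+|X_{t'}|+u^d_{t',2}\le C_{t'}+C_t. \tag{3}
$$

For $\mathbf z\in\mathcal Z$, consider the random path that equals $\mathbf z$ or $\mathbf z^0$ in each period, independently and with equal probability. Let $\mathbb E_{\mathbf z}$ denote expectation over this path, and put $m_t(\mathbf z)=\mathbb E_{\mathbf z}s_t$. This is a polynomial in $\mathbf z$ of degree at most $q$.

The order $s_t$ is independent of the coin toss in period $t$. When that toss selects $\mathbf z^0$ and $t\ge2$, inequality (3) gives $|s_t-Y|\le C_{t-1}+C_t$. Thus $\frac12|m_t(\mathbf z)-Y|\le\mathbb E_{\mathbf z}[C_{t-1}+C_t]$, and

$$
\sum_{t=2}^L|m_t(\mathbf z)-Y|\le4F\qquad\text{for all }\mathbf z\in\mathcal Z. \tag{4}
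$$

Let $\Delta_t=m_t(\mathbf z^+)-m_t(\mathbf z^-)$, so that $\Delta_1=0$. By (4), the polynomial $P=\sum_{t\ge2}\operatorname{sign}(\Delta_t)(m_t-Y)$ is bounded in absolute value by $4F$ on $\mathcal Z$.

Markov's inequality (see Cheney 1966) states that a polynomial of degree at most $q$, bounded in absolute value by $M$ on an interval of length $\lambda$, has derivative at most $2q^2M/\lambda$ in absolute value there. Each point of the segment $[\mathbf z^-,\mathbf z^+]$ lies on a horizontal and a vertical chord of $\mathcal Z$, both of length at least $2(1-2\varepsilon)\ge1$. Both partial derivatives of $P$ are therefore bounded by $8q^2F$ on this segment. Since $\mathbf z^+-\mathbf z^-=(2\varepsilon,-2\varepsilon)$,

$$
\sum_{t=1}^L|\Delta_t|=P(\mathbf z^+)-P(\mathbf z^-)\le32q^2\varepsilon F. \tag{5}
$$

**Part (ii).** Let $q=1$, and let $\Phi$ be the policy's worst-case total cost. Then $F\le\Phi$ after every history.

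Suppose a subperiod begins with no backlog at sink 2. Compare the constant paths at $\mathbf z^+$ and $\mathbf z^-$, marking quantities on them by $\pm$. Neither path has shipments to sink 2. Since orders are affine, $s_t^+-s_t^-=2\Delta_t$. By (5),

$$
C_t^++C_t^-\ \ge\ X_t^--X_t^+\ =\ 2\varepsilon t-2\sum_{\tau\le t}\Delta_\tau\ \ge\ 2\varepsilon t-64\varepsilon\Phi. \tag{6}
$$

One of the two paths therefore costs at least $\varepsilon L(L+1)/2-32\varepsilon L\Phi$. It leaves no backlog at sink 2, so the argument applies again in the next subperiod. Summing over the $T/L$ subperiods gives $\Phi\ge\varepsilon T(L+1)/2-32\varepsilon T\Phi$, which is (ii).

**Part (iii), lower bound.** Part (i) gives a cost of at least $\varepsilon$ per period, which settles $L=1$. For $L\ge2$, let $j=\lfloor L/2\rfloor\ge L/3$, and consider a subperiod with any initial state.

On the random paths associated with $\mathbf z^\pm$, sink 2 has no demand and $d_{\tau,1}$ has mean $Y\pm\varepsilon/2$. Take expectations in (3) with $t=t'+j$, and subtract the resulting expressions for the two signs. With (5), this gives

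$$
\varepsilon j-32q^2\varepsilon F\le\mathbb E_{\mathbf z^+}[C_{t'}+C_{t'+j}]+\mathbb E_{\mathbf z^-}[C_{t'}+C_{t'+j}],\qquad t'=1,\dots,j.
$$

The right-hand sides sum to at most $2F$. Hence

$$
F\ \ge\ \frac{\varepsilon j^2}{2+32q^2\varepsilon j}\ \ge\ j\min\Big\{\frac{\varepsilon j}4,\frac1{64q^2}\Big\}\ \ge\ \frac L{192}\min\{\varepsilon L,q^{-2}\}.
$$

This holds after every history, so the adversary can approach this cost in each subperiod in turn.

**Part (iii), upper bound.** Let $b$ start each subperiod with $4L$ units and order nothing later in it.

If $\varepsilon L\le q^{-2}$, use the constant order $Y$ at $a$, as in Appendix A. The final stock at $a$ is at most $\varepsilon L\le1\le Y$, so the rule is repeatable. Its cost per period is at most $\varepsilon(L+1)/2\le\varepsilon L=\Lambda$.

Otherwise, let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$, and define the polynomial

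$$
K(\sigma)=\frac{2\,\big(1-\mathsf T_q(1-\sigma/2)\big)}{q^2\sigma}.
$$

This is the normalized Fejér kernel: for $\sigma=4\sin^2\omega$, it equals $\sin^2(q\omega)/(q^2\sin^2\omega)$. Thus $K$ has degree $q-1$ and $K(0)=1$. On $[0,4]$, it satisfies $0\le K\le1$ and $\sigma K(\sigma)\le4/q^2$.

Put $\alpha=1-z_1$ and $\sigma=2-z_1-z_2$. Then $0\le\alpha\le\sigma\le4$, $d_1=Y+\varepsilon-\alpha$, and $d_2=\sigma-2\varepsilon$. The polynomial $\theta=\alpha(1-K(\sigma))/\sigma$ takes values in $[0,1]$ on $\mathcal Z$.

Let $a$ serve all of $d_1$ and the fraction $\theta$ of $d_2$, and let $b$ serve the rest. The total shipment from $a$ is $\varphi=d_1+\theta d_2$. It is a nonnegative polynomial of degree at most $q$, and

$$
Y+\varepsilon-\varphi=\alpha K(\sigma)+2\varepsilon\theta\in[0,\,4q^{-2}+2\varepsilon].
$$

By Proposition 2, the rule $s_1=Y+\varepsilon$, $s_t=\varphi(\mathbf z_{t-1})$ is repeatable and costs at most $4q^{-2}+2\varepsilon\le6\Lambda$ per period. ∎

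**The variant in Remark 2.** Total demand is $2Y$. Stock $Y$ at each source and serve private sinks first. Sink 2 is then fully served, the total backlog is at most $\varepsilon$, and the leftover equals the backlog. So $F_1\le2\varepsilon$.

Inequalities (3)–(5) hold for $a$ and, by symmetry, for $b$. Also, $C_t$ bounds the sum of $|X_t|$ and its counterpart for $b$. For an affine rule of cost $F$, the computation in (6) thus gives $C_t^++C_t^-\ge4\varepsilon t-128\varepsilon F$. Therefore $F_L\ge\varepsilon L(L+1)/(1+64\varepsilon L)$. ∎

### D. Proof of Theorem 2

(i) With one source, $\psi(\mathbf z)=\mathbf 1^\top\mathbf d(\mathbf z)$ for every allocation. With one sink, demand ranges over an interval, and interpolating optimal allocations at its endpoints gives an affine optimal $\mathbf x(\cdot)$. In both cases, Proposition 2 applies with an affine $\boldsymbol\psi$ and $K=F_1$.

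(ii) Proposition 1 gives the upper bound. A connected bipartite graph that is not a star contains a path with three links. Label its nodes $1,a,2,b$, and give them the data of instance (1). Give all other sinks zero demand and all other sources zero holding cost. Give every additional link into sink 1 or 2 the cost $L$, and give all remaining links the cost zero.

An additional link into sink 1 or 2 starts at a source other than $a$. Cancelling a unit of flow on it saves $L$. It adds one unit of free stock, and one unit of backlog for at most $L$ periods. These links are therefore never needed, so $F_1$ and $F_L$ equal their values in instance (1). By Theorem 1, $F_1=\varepsilon$ and $\rho_L\ge(L+1)/(2+64\varepsilon L)$. Let $\varepsilon\to0$. ∎

### E. Proof of Theorem 3

**Part (i).** We find a sign pattern on the vertices that $\Pi$ cannot track, and then build a network that forces one source to follow it.

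*The sign pattern.* The edge graph of a polytope is connected, so it contains a tree on $r+1$ vertices. There is a walk $\mathbf w_0,\dots,\mathbf w_n$ along edges of $\mathcal Z$, with $1\le n\le2r$, that visits all of them. Since $\Pi$ has rank $r$, there are weights $\lambda_{\mathbf w}$, supported on these vertices, such that

$$
\sum_{\mathbf w}|\lambda_{\mathbf w}|=1,\qquad \sum_{\mathbf w}\lambda_{\mathbf w}f(\mathbf w,\dots,\mathbf w)=0\quad\text{for all }f\in\Pi_t,\ t\le L. \tag{7}
$$

Let $\xi(\mathbf w)=\operatorname{sign}\lambda_{\mathbf w}\in\{-1,0,1\}$ for $\mathbf w\in\mathcal V$.

For $j=1,\dots,n$, choose an affine function $f_j$ equal to $\xi$ at $\mathbf w_{j-1}$ and $\mathbf w_j$. An edge is an exposed face, so some affine function $e_j$ vanishes at these two vertices and is positive at all others. Scale it so that $e_j\ge|f_j-\xi|$ on $\mathcal V$. Then $\underline f_j=f_j-e_j$ and $\overline f_j=f_j+e_j$ satisfy

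$$
\underline f_j\le\xi\le\overline f_j\ \text{ on }\mathcal V,\qquad\text{with equalities at }\mathbf w_{j-1}\text{ and }\mathbf w_j. \tag{8}
$$

*The network.* There are sources $0,\dots,n$ and the following sinks:

- For $1\le j\le n$, shared sink $j$ is linked to sources $j-1$ and $j$, and has demand $\overline f_j-\underline f_j$.
- Source 0 has a private sink with demand $\mu+\underline f_1$.
- For $1\le j<n$, source $j$ has a private sink with demand $\mu-\overline f_j+\underline f_{j+1}$.

This is a tree with $3n+1\le6r+1$ nodes. Choose $\mu\ge0$ so that all private demands are at least $2L^2$. Link costs are zero. Source 0 and its private sink have rate one, and source $n$ has holding cost zero. Every other holding or penalty rate is $\kappa\ge1$.

*One period.* Stock $\mu$ at sources $0,\dots,n-1$ and an ample amount at source $n$. At any vertex, serve shared sink $j$ with $\xi-\underline f_j$ from source $j-1$ and $\overline f_j-\xi$ from source $j$. These flows are nonnegative by (8). Including private demand, sources $1,\dots,n-1$ each need exactly $\mu$, and source 0 needs $\mu+\xi$. Assign any shortage to the private sink of source 0. Hence $F_1\le1$.

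*Orders at the intermediate sources.* Fix a rule of worst-case cost $F$, and put $\delta=F/\kappa$. On every path, under an optimal allocation, the stocks and backlogs charged at rate $\kappa$ sum to at most $\delta$ over all nodes and periods.

Fix $1\le j<n$ and any history before period $t$, and continue it with $\mathbf z_t=\mathbf w_j$. By (8), shared sinks $j$ and $j+1$ have no demand in this period, and the private demand of source $j$ is $\mu$. The shipment from source $j$ is at least $\mu$ minus the closing backlog of its private sink. It is at most $\mu$ plus the opening backlog of its three sinks. Its order equals its shipment plus the change in its stock. Therefore

$$
|s_{t,j}-\mu|\le\delta. \tag{9}
$$

The order does not depend on the continuation, so (9) holds on every path.

*Constant paths.* Let $\mathbf w$ be an endpoint of the $i$th edge of the walk, and repeat $\mathbf w$ in every period. Shared sink $i$ never has demand. Thus sources $0,\dots,i-1$, their private sinks, and shared sinks $1,\dots,i-1$ exchange no flow with the rest of the network. Their total demand per period telescopes to $i\mu+\underline f_i(\mathbf w)=i\mu+\xi(\mathbf w)$.

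Let $X_t(\mathbf w)$ be the stock at source 0 minus the backlog at its private sink, and let $S_t(\mathbf w)=\sum_{\tau\le t}(s_{\tau,0}-\mu)$. In this closed system, stock minus backlog equals cumulative orders minus cumulative demand. By (9),

$$
|X_t(\mathbf w)-S_t(\mathbf w)+t\xi(\mathbf w)|\le(i-1)t\delta+\delta\le nL\delta .
$$

By (7), $\sum_{\mathbf w}\lambda_{\mathbf w}S_t(\mathbf w)=0$ and $\sum_{\mathbf w}\lambda_{\mathbf w}\xi(\mathbf w)=1$. Hence

$$
\sum_{\mathbf w}|\lambda_{\mathbf w}|\,C_t(\mathbf w)\ \ge\ -\sum_{\mathbf w}\lambda_{\mathbf w}X_t(\mathbf w)\ \ge\ t-nL\delta .
$$

Summing over $t$ gives $F\ge L(L+1)/2-nL^2F/\kappa$. Thus

$$
F_L(\Pi)\ge\frac{L(L+1)}{2(1+nL^2/\kappa)} .
$$

Proposition 1 shows that $F_1>0$ and supplies the matching upper bound on $\rho_L(\Pi)$. Since $F_1\le1$, letting $\kappa\to\infty$ proves (i).

**Part (ii).** For each $\mathbf z\in\mathcal Z$, fix a convex representation $\mathbf z=\sum_{\mathbf w\in\mathcal V}\beta_{\mathbf w}(\mathbf z)\mathbf w$. For $t\ge2$, let $\Pi_t$ be spanned by the functions $\beta_{\mathbf w}(\mathbf z_{t-1})$. These sum to one, so $\Pi_t$ contains the constants.

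In any instance, take an optimal single-period solution and replace its allocation by $\sum_{\mathbf w}\beta_{\mathbf w}(\mathbf z)\mathbf x(\mathbf w)$. It remains optimal, and $\boldsymbol\psi(\mathbf z)=\sum_{\mathbf w}\beta_{\mathbf w}(\mathbf z)\boldsymbol\psi(\mathbf w)$. Proposition 2 gives $\rho_L(\Pi)\le1$. On a simplex, the functions $\beta_{\mathbf w}$ are affine. ∎

### F. Proof of Theorem 4

**Part (i).** Let $\underline{\mathbf d}$ and $\overline{\mathbf d}$ be the least and greatest demands, and let $\mathbf y$ be an optimal single-period order. Add a node $o$. Regard leftovers as flows from sources to $o$, and backlogs as flows from $o$ to sinks. An allocation is then a nonnegative flow with supplies $\mathbf y$, demands $\mathbf d$, and nonnegative arc costs.

Let $\underline{\mathbf f}$ and $\overline{\mathbf f}$ be optimal flows for the two extreme demands. Their difference is balanced at the sources and delivers $\overline d_k-\underline d_k\ge0$ from $o$ to each sink $k$. Reverse the arcs on which it is negative. By flow decomposition (Ahuja et al. 1993), a nonnegative flow is a sum of flows on cycles and on paths from supply nodes to demand nodes.

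Let $\boldsymbol\Delta^k$ be the sum of the paths ending at $k$, expressed in the original orientation. On each arc, every $\boldsymbol\Delta^k$ is zero or has the sign of $\overline{\mathbf f}-\underline{\mathbf f}$. Their sum does not exceed that difference in absolute value. Define

$$
\mathbf f(\mathbf d)=\underline{\mathbf f}+\sum_{k:\ \overline d_k>\underline d_k}\frac{d_k-\underline d_k}{\overline d_k-\underline d_k}\,\boldsymbol\Delta^k .
$$

This flow is affine in $\mathbf d$, meets supplies $\mathbf y$ and demands $\mathbf d$, and lies between $\underline{\mathbf f}$ and $\overline{\mathbf f}$ on each arc. Hence $\mathbf 0\le\mathbf f(\mathbf d)\le\underline{\mathbf f}+\overline{\mathbf f}$, and its cost is at most $2F_1$. The policy of Proposition 2 then has affine orders and affine allocations, and costs at most $2LF_1$.

**Part (ii).** *The network.* The sources are $a_1,\dots,a_l$, $b$, and $b_0$. For any $\mu\ge1$, the sinks are as follows:

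- Sink $i$ is private to $a_i$ and has demand $\mu+z_i$, for $1\le i\le l$.
- Sink $i'$ has demand 1 and is linked to $a_i$. It is also linked to $b$ if $i=1$, and to $b_0$ otherwise.
- Sink 0 has demand $\Gamma$ and is linked to $b_0$ and to every $a_i$.
- Source $b$ has a private sink with demand $\mu$.

Link costs are zero, $h_b=1$, and $h_{b_0}=0$. All other rates are $\kappa\ge1$.

*One period.* Stock $\mu+1$ at $b$ and at each $a_i$, and an ample amount at $b_0$. Let $a_i$ send $\mu+z_i$ to sink $i$, $1-z_i^+$ to sink $i'$, and $(-z_i)^+$ to sink 0. This empties $a_i$, and the budget ensures that sink 0 receives at most $\Gamma$. Sources $b$ and $b_0$ serve the remaining demand. The cost is $1-z_1^+$, so $F_1\le1$.

*Orders at the sources $a_i$.* Fix an affine rule of worst-case cost $F$, and put $\delta=F/\kappa$ as in Appendix E. Continuing any history with the $i$th unit vector shows that $s_{t,a_i}\ge\mu+1-\delta$.

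Now continue instead with a point satisfying $\sum_iz_i=-\Gamma$. The sinks adjacent to $a_1,\dots,a_l$ then have total demand $l(\mu+1)$, so $\sum_is_{t,a_i}\le l(\mu+1)+\delta$. Thus, on every path,

$$
\mu+1-\delta\le s_{t,a_i}\le\mu+1+l\delta. \tag{10}
$$

*Forced shipments.* Let $H_t(\mathbf z)\in[0,t]$ be the cumulative shipment from $b$ to sink $1'$ on the constant path at $\mathbf z$. Put $\delta'=(lL+1)\delta$.

If $z_1=1$, sinks $1$ and $1'$ demand $\mu+2$ per period and can be served only by $a_1$ and $b$. By (10), $H_t(\mathbf z)\ge t-\delta'$.

If $\sum_iz_i=-\Gamma$, the sources $a_i$ ship at least $lt(\mu+1-\delta)-\delta$ to sinks whose cumulative demand is $lt(\mu+1)$. Hence $H_t(\mathbf z)\le\delta'$.

*Four scenarios.* Choose $\eta\in(0,1)\cap[\Gamma-l+1,\Gamma-1]$, and choose $\mathbf w\in[-1,0]^{l-2}$ with $\|\mathbf w\|_1=\Gamma-1-\eta$. The points

$$
\mathbf P=(1,\eta,\mathbf w),\quad \mathbf P'=(1,-\eta,\mathbf w),\quad \mathbf Q=(-\eta,-1,\mathbf w),\quad \mathbf Q'=(-1,-\eta,\mathbf w)
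$$

lie in $\mathcal Z(l,\Gamma)$. With $\beta=(1-\eta)/(1+\eta)$, they satisfy

$$
\beta\mathbf P+(1-\beta)\mathbf Q=(1-\eta)\mathbf P'+\eta\mathbf Q'. \tag{11}
$$

On the constant path at $\mathbf z$, the quantity $S_t(\mathbf z)=\sum_{\tau\le t}(s_{\tau,b}-\mu)$ is affine in $\mathbf z$. The stock at $b$ equals $S_t-H_t$ plus the backlog of its private sink. Hence $-\delta\le S_t-H_t\le C_t$. By (11) and the bounds on $H_t$,

$$
\begin{aligned}
\beta C_t(\mathbf P)+(1-\beta)C_t(\mathbf Q)
&\ge(1-\eta)S_t(\mathbf P')+\eta S_t(\mathbf Q')-\beta t-\delta'\\
&\ge(1-\eta)(t-\delta')-\delta-\beta t-\delta'\\
&\ge\gamma t-3\delta',
\end{aligned}
$$

where $\gamma=1-\eta-\beta=\eta(1-\eta)/(1+\eta)>0$. Summing over $t$ gives

$$
F\Big(1+\frac{3L(lL+1)}\kappa\Big)\ge\gamma\,\frac{L(L+1)}2 .
$$

As before, $0<F_1\le1$, and letting $\kappa\to\infty$ proves the bound. If $3/2\le\Gamma\le l-1/2$, the choice $\eta=1/2$ is allowed and gives $\gamma=1/6$. ∎
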